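\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PA}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{Stochastic Approximation with Two Time Scales:\\ Freidlin--Wentzell Selection by Hyperbolic Fast Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two time scale stochastic approximation can anneal itself under Robbins--Monro step sizes when the fast dynamics has a chaotic, uniformly hyperbolic attractor. We take monotone step sizes whose ratio decreases like $c/\log t$ in the slow time $t$, exogenous noise (possibly zero), and an initial condition with a density. The averaged slow ODE is assumed to have finitely many transitive limit sets, on which a nondegeneracy condition holds. On the event that the iterates stay in a trapping region, and for all but countably many $c$, the limit trajectories almost surely form exactly a sublevel set of an action built from the defect in Pesin's entropy formula. The occupation measures of the slow iterate concentrate on the minimizers of the associated Freidlin--Wentzell quasi-potential within one well. These are its global minimizers if all transition costs are finite and $c$ is large.
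\end{abstract}

\section{Introduction}

Consider the coupled iterations in $\R^d\times\R^s$
\begin{equation}\label{SA}
\begin{aligned}
x(n+1) &= x(n) + a(n)[h(x(n),y(n),Z(n)) + M(n+1)],\\
y(n+1) &= y(n) + b(n)[g(x(n),y(n),Z(n)) + M'(n+1)],
\end{aligned}
\end{equation}
under the following conditions.
\begin{enumerate}
\item[(A1)] For each $z$, $h(\cdot,\cdot,z)$ is $C^3$ and $g(\cdot,\cdot,z)$ is $C^2$, both with bounded first and second derivatives. The step sizes are positive and satisfy
$$\sum_n a(n)=\sum_n b(n)=\infty,\qquad \sum_n (a(n)^2+b(n)^2)<\infty,$$
and $a(n)\mathrm{Lip}(h)+b(n)\mathrm{Lip}(g)<1$. Both $a(n)$ and $\epsilon(n):=b(n)/a(n)$ are nonincreasing and tend to zero.

\item[(A2)] $\{Z(n)\}$ is an irreducible Markov chain on a finite set, with stationary law $\pi$. The sequences $\{M(n)\}$, $\{M'(n)\}$ are martingale differences with uniformly bounded second moments, and may be zero. The initial condition $(x(0),y(0))$ has a density and is independent of the whole noise sequence $(Z,M,M')$.
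\end{enumerate}
Write $\bar h,\bar g$ for the $\pi$-averages of $h,g$. The fast and slow clocks are $\tau(n):=\sum_{k<n}a(k)$ and $t(n):=\sum_{k<n}b(k)$.

The classical theory \cite{Borkar2T}, \cite{BorkarBook} requires the fast ODE $\dot x=\bar h(x,y)$ to have a globally stable equilibrium for every frozen $y$, as does recent work such as \cite{Mahadevan}. Borkar \cite{BorkarGen} dropped this requirement. In his description the fast iterate is averaged over some member of the set $J_y$ of invariant probability measures of the fast ODE, and the slow iterate follows
\begin{equation}\label{DI}
\dot y\in H(y):=\Big\{\int \bar g(x,y)\,\nu(dx):\nu\in J_y\Big\}.
\end{equation}
For chaotic fast dynamics $J_y$ is very large, and one wants to know which solutions of \eqref{DI} really occur. Section 5 of \cite{BorkarGen} asks for such a selection principle. It mentions concentration on the fast attractors that minimize a Freidlin--Wentzell quasi-potential, and points out the obstacle: noise weighted by square summable step sizes is much weaker than the noise that annealing needs \cite{Gelfand}. Indeed, with a single time scale every attainable attractor traps the iterates with positive probability \cite{Benaim}.

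We show that Freidlin--Wentzell selection does occur under the Robbins--Monro conditions. It takes place among the attractors of the \emph{slow} dynamics, and it is caused by the failure of the fast iterate to converge. A chaotic fast iterate acts on the slow one like a heat bath at temperature $\epsilon(n)$, and square summability puts no restriction on how slowly $\epsilon(n)$ decreases. The relevant constant is
\begin{equation}\label{c}
c:=\limsup_{n\to\infty}\ \epsilon(n)\log t(n).
\end{equation}
We treat $0<c<\infty$. An example is $a(n)=a_0(n+2)^{-2/3}$, $b(n)=3c\,a(n)/\log(n+2)$, with $a_0$ small.

We assume that the fast ODE has a chaotic hyperbolic attractor for each $y$, that the averaged slow ODE has finitely many transitive limit sets, and that $H$ has nonempty interior on them; see (A3), (A4) below. Let $I_y(\nu)$ be the sum of the positive Lyapunov exponents of $\nu\in J_y$ minus its entropy. For $c$ outside a finite set, Theorem \ref{main} gives the following, almost surely on the event that the iterates stay in the trapping region. The slow iterate settles in a well, which carries a quasi-potential $W$ computed from $I$. Every limit of the slow path and of the accompanying fast occupation measures, say $(\gamma(u),\mu_u)_{0\le u\le T}$, is a solution of \eqref{DI} with
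$$W(\gamma(0))+\int_0^T I_{\gamma(u)}(\mu_u)\,du\le c.$$
Conversely, every solution that satisfies this strictly is such a limit. If \eqref{c} is a limit, the fraction of slow time spent away from the minimizers of $W$ decays as a power of $t$. If moreover all transition costs are finite and $c$ is large, there is only one well. Corollary \ref{opt} applies this to a gradient scheme, whose occupation measure then converges to the point mass at the global minimizer.

The closest earlier work is that of Kifer \cite{KiferMem}. For noiseless ODEs with hyperbolic fast motion and a constant ratio $\epsilon\downarrow0$, he proved the large deviation principle with this action, and studied exits from domains, transitions between attractors and Young measures. See \cite{DSL} for finer results with expanding fast maps. Theorem \ref{LDP} below is a conditional, non-autonomous version of Kifer's principle, and uses conditioning on unstable discs in the manner of \cite{Dolgopyat}. What is new is the almost sure description of a single infinite run of \eqref{SA}. For Markov chains and diffusions with injected noise, wells and critical cooling rates go back to \cite{FW}, \cite{Hajek}, \cite{HwangSheu}. The idea of balancing transitions across cuts is taken from \cite{Connors} and its pathwise version \cite{Borkar92}. Chaos has also been proposed as a heuristic substitute for annealing noise \cite{ChenAihara}.

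\section{Preliminaries}

Let $\phi_y^\tau$ be the flow of $\dot x=\bar h(x,y)$. Our hypothesis on it is the following.
\begin{enumerate}
\item[(A3)] There are a bounded open set $U\subset\R^d$ and a closed ball $Y\subset\R^s$ centred at $0$ with these properties. For $y\in Y$ and $\tau>0$, $\phi^\tau_y(\bar U)\subset U$. The set $\Lambda_y:=\bigcap_{\tau>0}\phi_y^\tau(\bar U)$ is a transitive hyperbolic (Axiom A) attractor, other than an equilibrium or a periodic orbit. Finally, $\langle y,\bar g(x,y)\rangle<0$ on $\bar U\times\partial Y$.
\end{enumerate}
Put $D:=\bar U\times Y$, $\Lambda:=\{(x,y):y\in Y,\ x\in\Lambda_y\}$ and
$$\Omega_0:=\{(x(n),y(n))\in D\text{ for all large }n\}.$$
Restricting to $\Omega_0$ replaces the usual stability assumption.

From now on $J_y\subset\PA(\bar U)$ is the set of invariant probability measures on $\Lambda_y$. We write $\nu(f)$ for $\int f\,d\nu$ and use the norm $\|\nu\|:=\sup\{\nu(f):|f|\le1,\ \mathrm{Lip}(f)\le1\}$. Let $E^u$ be the unstable bundle, $\chi_y:=\frac{d}{d\tau}\log|\det D\phi_y^\tau|_{E^u}|\big|_{\tau=0}$, and $\mathrm{ent}_y(\nu)$ the entropy of $\phi^1_y$ under $\nu$. Define
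$$I_y(\nu):=\nu(\chi_y)-\mathrm{ent}_y(\nu)\ \ (\nu\in J_y),\qquad I_y(\nu):=\infty\ \ (\nu\notin J_y),$$
$$P_y(f):=\sup_\nu\,[\nu(f)-I_y(\nu)],\qquad f\in C(\bar U).$$
Thus $P_y(f)$ is the topological pressure of $f-\chi_y$. We use two groups of known facts.

\medskip\noindent
(F1) (\cite{BR}, \cite{PP}; see also section 1.2 of \cite{KiferMem}.) $I_y$ is nonnegative, convex and lower semicontinuous, and is the convex conjugate of $P_y$. It is bounded on $J_y$, uniformly in $y$. It vanishes only at the Sinai--Ruelle--Bowen (SRB) measure $\nu^*_y$. For Lipschitz $f$, the supremum defining $P_y(f)$ has a unique maximizer. For Lipschitz $\psi:\bar U\to\R^s$, the function $p\mapsto P_y(\langle p,\psi\rangle)$ is analytic, and its gradient is the mean of $\psi$ under that maximizer. Its Hessian at $0$ is the asymptotic covariance of $\psi$ under $\nu_y^*$, which is positive definite if and only if $\{\nu(\psi):\nu\in J_y\}$ has nonempty interior.

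\medskip\noindent
(F2) (\cite{Contreras}; sections 11--12 of \cite{Ruelle}.) The field $G(y):=\int\bar g(x,y)\nu_y^*(dx)$ is Lipschitz. There is a constant $C$ such that for $y,y'\in Y$ and $\nu\in J_y$, some $\nu'\in J_{y'}$ satisfies
\begin{equation}\label{transport}
\|\nu-\nu'\|+|I_y(\nu)-I_{y'}(\nu')|\le C|y-y'|.
\end{equation}

\medskip
To read \eqref{transport} off these references, recall that locally in $y$ the flows are finite-to-one factors of suspensions over one fixed subshift. The coding map $\kappa_y$, the roof function $r_y$ and the logarithmic unstable Jacobian $j_y$ are $C^1$ in $y$ in the supremum norm. Each $\nu\in J_y$ comes from a shift invariant measure $\hat\nu$, and, using Abramov's formula,
$$\nu(f)=\frac{\hat\nu\big(\int_0^{r_y}f\circ\phi_y^\tau\circ\kappa_y\,d\tau\big)}{\hat\nu(r_y)},\qquad I_y(\nu)=\frac{\hat\nu(j_y)-\mathrm{ent}(\hat\nu)}{\hat\nu(r_y)}.$$
Keeping $\hat\nu$ fixed and varying $y$ gives \eqref{transport}. In particular $P_y(f)$ is Lipschitz in $y$ for Lipschitz $f$, and $H$ is Lipschitz in the Hausdorff metric.

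The next lemma is of a standard kind (cf.\ \cite{Kifer90}, \cite{KiferMem}). Here $W^u_r(x)$ and $W^s_r(x)$ are the strong unstable and stable discs of radius $r$.

\begin{lemma}\label{frozen}
Fix $y\in Y$ and a small $r>0$, and let $\zeta_N(x'):=\frac1N\int_0^N\delta_{\phi_y^\tau x'}\,d\tau$. For $f\in C(\bar U)$, uniformly in $x\in\Lambda_y$,
$$\lim_{N\to\infty}\frac1N\log\int_{W^u_r(x)}e^{N\zeta_N(x')(f)}dx'=P_y(f).$$
For $\nu\in J_y$ and $\eta>0$,
$$\liminf_{N\to\infty}\ \inf_{x\in\Lambda_y}\frac1N\log\mathrm{vol}\{x'\in W_r^u(x):\|\zeta_N(x')-\nu\|<\eta\}\ge-I_y(\nu).$$
\end{lemma}

\begin{proof}
We may take $f$ Lipschitz. For small $\delta$ let $B_N(x'):=\phi_y^{-N}W^u_\delta(\phi_y^Nx')$. By bounded distortion, the integral of $e^{N\zeta_N(f)}$ over $B_N(x')$ is within a constant factor of $e^{N\zeta_N(x')(f-\chi_y)}$. A maximal subset of $\phi^N_yW^u_r(x)$ that is $\delta$-separated in the leaf metric pulls back to an $(N,\delta/2)$-separated set, whose sets $B_N$ cover $W^u_r(x)$. The definition of pressure by separated sets gives the upper bound.

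By transitivity and local product structure, there is a $\tau_0$ such that for all $x,z\in\Lambda_y$ we have $\phi^\tau_yx'\in W^s_\delta(z)$ for some $x'\in W^u_{r/2}(x)$ and $\tau\in[0,\tau_0]$. Let $z$ run over an $(N,\delta_1)$-separated set, where $\delta\ll\delta_1$. At the cost of a constant factor in the weighted sum, keep only those $z$ whose $\tau$ falls in one interval of length $\delta$. For large $N$ the corresponding sets $B_{N+\tau_0}(x')$ are disjoint subsets of $W_r^u(x)$. Letting $N\to\infty$ and then $\delta_1\to0$ gives the lower bound.

Theorem 2.1 of \cite{Kifer90} states that random probability measures on a compact metric space satisfy the large deviation principle if their scaled logarithmic moment functionals converge for all continuous $f$, and the variational formula for the limit has a unique maximizer for each $f$ in a dense linear subspace. The rate is the conjugate of the limit. By (F1) this applies along any sequence of discs $W^u_r(x_N)$, which gives the second claim.
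\end{proof}

Let $\X_T$ be the set of pairs $\xi=(\gamma,\mu)$ with $\gamma\in C([0,T];Y)$ and $\mu:[0,T]\to\PA(\bar U)$ measurable, defined up to null sets. It is separable under the metric
$$\dist(\xi,\xi'):=\sup_{u\le T}\Big(|\gamma(u)-\gamma'(u)|+\Big\|\int_0^u(\mu_v-\mu'_v)\,dv\Big\|\Big).$$
On the second component this gives the compact topology used in \cite{BorkarGen}. The pairs with $\dot\gamma(u)=\int\bar g(x,\gamma(u))\mu_u(dx)$, in integrated form, make up a compact set $\CC_T$. We call them \emph{paths}. The \emph{action} is
$$S_T(\gamma,\mu):=\int_0^TI_{\gamma(u)}(\mu_u)\,du\ \text{ on }\CC_T,\qquad S_T:=\infty\ \text{ off }\CC_T.$$
A path has finite action exactly when $\mu_u\in J_{\gamma(u)}$ a.e., and then $\gamma$ solves \eqref{DI}. It has zero action exactly when $\mu_u=\nu^*_{\gamma(u)}$ a.e., and then $\gamma$ solves the \emph{averaged ODE} $\dot y=G(y)$. Following this ODE prolongs any path at no cost.

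\begin{lemma}\label{dual}
For a step function $u\mapsto f_u$ with Lipschitz values and jumps at rational multiples of $T$, put $R_f(\gamma,\mu):=\int_0^T[\mu_u(f_u)-P_{\gamma(u)}(f_u)]\,du$. Then $S_T=\sup_fR_f$ on $\CC_T$. In particular $S_T$ is lower semicontinuous.
\end{lemma}

\begin{proof}
By (F1), $I_y(\nu)=\sup_j[\nu(f^j)-P_y(f^j)]$ for a dense sequence of Lipschitz functions with $f^1=0$. Take the maximum over $j\le N$, approximate by finite unions of intervals the sets of times at which each $j$ is the first maximizer, and use monotone convergence in $N$. Each $R_f$ is continuous by (F2).
\end{proof}

Our last hypothesis concerns the averaged ODE.
\begin{enumerate}
\item[(A4)] All its $\omega$-limit sets in $Y$ lie in a finite union $K$ of disjoint compact invariant sets $K_1,\dots,K_l\subset Y$. Each $K_i$ is the $\omega$-limit set of one of its own points. For $y\in K$, $H(y)$ has nonempty interior.
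\end{enumerate}

\begin{remark}
An embedded suspension of Smale's solenoid is an attractor of the kind required in (A3). The first two conditions in (A4) hold for Morse--Smale systems, and for gradient systems with finitely many critical points. The third holds at $y$ as soon as the averages of $\bar g(\cdot,y)$ over some $s+1$ periodic orbits in $\Lambda_y$ are affinely independent.
\end{remark}

Let $\bar y(\cdot)$ be the piecewise linear function with $\bar y(t(n))=y(n)$, and let $\bar\mu_t:=\delta_{x(n)}$ for $t(n)\le t<t(n+1)$. We study
$$X_t:=(\bar y(t+u),\bar\mu_{t+u})_{0\le u\le T},$$
which on $\Omega_0$ belongs to $\X_T$ for large $t$.

Put $\sigma_m:=\min\{t(n):1/\epsilon(n)\ge m\}$, and call $[\sigma_m,\sigma_{m+1})$ the $m$-th \emph{epoch}. It may be empty, and on it $m\le1/\epsilon(n)<m+1$. For $0<c<\infty$, \eqref{c} gives
\begin{equation}\label{epochs}
\limsup_m\frac1m\log\sigma_{m+1}=\limsup_m\frac1m\log(\sigma_{m+1}-\sigma_m)=c.
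\end{equation}

\section{Asymptotics for the fast time scale}

The series $\sum a(n)M(n+1)$ and $\sum a(n)M'(n+1)$ are $L_2$-bounded martingales, so they converge a.s. So does $\sum a(n)(1_{\{Z(n)=z\}}-\pi(z))$ for each $z$, by the Poisson equation and the monotonicity of $a(n)$. \emph{We fix a realization of the noise for which all these series converge.} Only the initial condition remains random. By (A1) each step of \eqref{SA} is a diffeomorphism of $\R^{d+s}$. Hence $(x(n),y(n))$ has a density for each $n$, which is positive a.e.\ if the initial density is.

Let $L>0$, $n_k:=\min\{n:\tau(n)\ge kL\}$, and call $[n_k,n_{k+1}]$ the $k$-th \emph{block}. Let $\Phi_k$ be the map that takes the iterate at step $n_k$ to the iterate at step $n_{k+1}$, and let $\Phi(x,y):=(\phi^L_y(x),y)$.

\begin{lemma}\label{track}
(a) Near $D$, the maps $\Phi_k$ have uniformly bounded second derivatives and converge to $\Phi$ in $C^1$. Within a block, the iterates follow the frozen flow with an error that tends to zero uniformly.

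(b) Uniformly over $u\le T$ and over orbits in $D$, as $t\to\infty$,
\begin{equation}\label{slow}
\bar y(t+u)=\bar y(t)+\int_t^{t+u}\!\!\int\bar g(x,\bar y(v))\,\bar\mu_v(dx)\,dv+o(1).
\end{equation}
Hence $\dist(X_t,\CC_T)\to0$ uniformly.

(c) Orbits started late enough in a given compact subset of $\operatorname{int}D$ stay in $D$. Orbits that stay in $D$ approach $\Lambda$ uniformly, and are eventually confined to a fixed compact subset of $\operatorname{int}D$. Those among them that start late enough and close enough to $\Lambda$ stay in a prescribed neighbourhood of $\Lambda$.
\end{lemma}

\begin{proof}
The convergence of the three series, summation by parts and Gronwall's inequality give the uniform convergence in (a), as usual in the ODE method (chapters 2 and 8 of \cite{BorkarBook}). The first two derivatives of a single step differ from those of the identity by $O(a(n))$, so those of $\Phi_k$ are bounded. Convergence in $C^1$ follows by interpolation.

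In the same way, the partial sums over a block of
$$a(n)[g(x(n),y(n),Z(n))+M'(n+1)-\bar g(x(n),y(n))]$$
are uniformly $o(1)$. As $\epsilon(\cdot)$ is monotone, Abel summation makes them $o(\epsilon(n_k))$ when $a(n)$ is replaced by $b(n)$. The sum of $\epsilon(n_k)$ over the blocks that meet $[t,t+T]$ is bounded. This gives \eqref{slow}, and compactness gives the rest of (b).

The frozen flow maps $\bar U$ into $U$, and $\Phi^j(D)$ decreases to $\Lambda$. Together with (a) this proves the assertions of (c) about $x$. By (A3) and \eqref{slow}, $|\bar y|$ decreases at a definite rate, up to an error $o(1)$ per unit time, in a shell inside $\partial Y$. This proves the assertions about $y$.
\end{proof}

The derivative of $\Phi$ is block triangular, with the identity in the $y$-corner. So $\Lambda$ is partially hyperbolic for $\Phi$, with strong unstable bundle $E^u$. Fix $L$ so large that a narrow cone field about $E^u$, extended to a neighbourhood of $\Lambda$, is strictly invariant under $\Phi$ and is expanded by a factor greater than $10$. The same then holds for $\Phi_k$ with $k$ large.

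Let $k_0$ be that large, and let $\Gamma$ be a closed flat disc of dimension $\dim E^u$ tangent to the cones. Suppose that the orbits started on $\Gamma$ at step $n_{k_0}$ stay in $D$ and in the domain of the cone field. By Lemma \ref{track}(c), every orbit in $\Omega_0$ passes, at some step $n_{k_0}$, through the interior of a box foliated by parallel discs of this kind. Countably many boxes suffice. By Fubini's theorem, \emph{an assertion holds a.s.\ on $\Omega_0$ if it holds at Lebesgue almost every point of every such disc.}

Let $\Gamma_k$ be the image of $\Gamma$ at step $n_k$, and $d_k$ its intrinsic metric, pulled back to $\Gamma$. Then $d_{k+1}\ge10\,d_k$. The following construction is that of Christ's dyadic cubes \cite{Christ}.

\begin{lemma}\label{cubes}
For $r>0$ there are increasing finite $\sigma$-fields $\G_k$, $k\ge k_0$, on $\Gamma$ such that each atom of $\G_k$ has a centre, contains the open $d_k$-ball of radius $r/3$ about that centre, and lies in the ball of radius $2r$.
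\end{lemma}

\begin{proof}
For each $k$ take a maximal $r$-separated set in $(\Gamma,d_k)$, the $k$-th net. Give each point of the $(k+1)$-th net a $d_k$-nearest point of the $k$-th net as its parent. Every net point $q$ has a child, because some point of the next net is within $d_k$-distance $r/10$ of $q$. An infinite line of descent $(p_k)$ converges to a point $p$ with $d_k(p_k,p)\le10r/9$. These limits form a compact dense subset of $\Gamma$, hence all of $\Gamma$. Assign to each $p$ the lexicographically first line that converges to it. This is a Borel choice. Let $\G_k$ be generated by $p\mapsto p_k$.

If $q$ is in the $k$-th net and $d_k(p,q)<r/3$, then $d_k(p_{k+1},q)<r/3+r/9<r/2$. So $q$ is the parent of $p_{k+1}$, that is, $p_k=q$.
\end{proof}

Fix a small $r$. The interior of $\Gamma$ is a countable union of atoms, of various levels $k$, whose $d_k$-distance from $\partial\Gamma$ exceeds $5r$. We work on one such atom, with normalized Lebesgue measure $\PP$ and expectation $\E$. The boundary then plays no further role.

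The usual estimates for unstable discs apply (see \cite{Dolgopyat}, or section 1.3 of \cite{KiferMem}). The curvature of $\Gamma_k$ is uniformly bounded, and so is the Lipschitz constant of the logarithmic density of the image of Lebesgue measure. Indeed, each $\Phi_k$ contracts these quantities by a fixed factor and adds a constant controlled by its second derivatives. Also, as $k-k_0\to\infty$, $\Gamma_k$ approaches $\Lambda$ and its tangent spaces approach $E^u$, which has no $y$-component. This yields three properties.
\begin{enumerate}
\item[(P1)] Given $\G_k$, the iterate at step $n_k$ has a density between $C^{-1}$ and $C$ on the image of the atom.
\item[(P2)] As $k-k_0\to\infty$, every $C^1$ limit of the images of the balls in Lemma \ref{cubes} is a strong unstable disc of the same radius in some $\Lambda_y\times\{y\}$, and every sequence of them has such a limit point.
\item[(P3)] Two orbits from one atom of $\G_k$ are within $C10^{j-k}$ of each other throughout block $j<k$. Their $y$-coordinates there differ by $o(1)$ as $j-k_0\to\infty$.
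\end{enumerate}

Put $k(t):=\min\{k:t(n_k)\ge t\}$ and $\HH_t:=\G_{k(t)}$. Let $\hat y(t)$ be the value of $\bar y(t)$ on the orbit of the centre of the $\HH_t$-atom. It is $\HH_t$-measurable, and $\hat y(t)-\bar y(t)\to0$ uniformly. Below, `for large $m$' means that $m$ and $k(t)-k_0$ exceed thresholds which do not depend on $\Gamma$ or $k_0$. For a fixed disc and $t\ge\sigma_m$, it is enough that $m$ be large.

\begin{lemma}\label{short}
Let $\eta>0$ and let $f$ be Lipschitz. Write $\bar\mu_{t,\delta}:=\frac1\delta\int_t^{t+\delta}\bar\mu_u\,du$. For every sufficiently small $\delta>0$, the following hold for large $m$.

(a) If $t\ge\sigma_m$, then $\E[e^{m\delta\bar\mu_{t,\delta}(f)}\mid\HH_t]\le e^{m\delta(P_{\hat y(t)}(f)+\eta)}$.

(b) Let $[t,t+\delta]$ lie in epoch $m$. Fix an atom of $\HH_t$ and any $\nu\in J_{\hat y(t)}$. The atom contains an $\HH_{t+\delta}$-measurable set, of conditional probability at least $e^{-m\delta(I_{\hat y(t)}(\nu)+\eta)}$, on which $\|\bar\mu_{t,\delta}-\nu\|\le\eta$.
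\end{lemma}

\begin{proof}
It suffices to prove this with $C\eta$ in place of $\eta$. Let
$$\nu_{k,N}:=\frac1{NL}\sum_{n_k\le n<n_{k+N}}a(n)\delta_{x(n)},$$
and let $\hat\nu_{k,N}$ be its value at the centre of the $\G_{k+N}$-atom. By (P3), $\|\nu_{k,N}-\hat\nu_{k,N}\|\le C/N$.

Fix $y_0\in Y$. Choose finitely many $\nu^i\in J_{y_0}$ such that the pairs $(\nu^i,I_{y_0}(\nu^i))$ are $\eta$-dense in the graph of $I_{y_0}$ over $J_{y_0}$. We claim that there are an $N$ with $C/N<\eta/2$, and a neighbourhood $O$ of $y_0$ of diameter less than $\eta$, such that
\begin{align}
\E[e^{NL\hat\nu_{k,N}(f)}\mid\G_k]&\le e^{NL(P_{y_0}(f)+\eta)},\label{blockup}\\
\PP(\|\hat\nu_{k,N}-\nu^i\|<\eta\mid\G_k)&\ge e^{-NL(I_{y_0}(\nu^i)+\eta)}\label{blocklow}
\end{align}
for large $k-k_0$, on all atoms where $y(n_k)\in O$. First take $N$ so large that Lemma \ref{frozen} gives the corresponding bounds for the flow $\phi_{y_0}$ on all discs of radii $2r$ and $r/3$, with $\eta/3$ in place of $\eta$. The constant factors from (P1) and (P3) do not depend on $N$, and are absorbed for large $N$. With $N$ fixed, a sequence of violating atoms with $k-k_0\to\infty$ and $y(n_k)\to y_0$ would contradict these bounds, by (P2) and Lemma \ref{track}(a). This proves the claim.

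Cover $Y$ by finitely many such sets $O$. By \eqref{slow}, if $\delta$ is small, all orbits from a given atom of $\HH_t$ have $\bar y$ in one of them throughout $[t,t+\delta]$. Use the $y_0$ and $N$ of that set. Divide $[t,t+\delta]$ into groups of $N$ blocks, starting at $k_j:=k(t)+jN$, and two incomplete pieces at the ends. Put $\theta_j:=m\epsilon(n_{k_j})\le1$. Since $m\epsilon(\cdot)$ is monotone and at most $1$ on this interval,
$$m\delta\,\bar\mu_{t,\delta}=\sum_j\theta_jNL\,\nu_{k_j,N}+O(NL),\qquad\sum_j\theta_jNL=m\delta(1+o(1)).$$
By Jensen's inequality, \eqref{blockup} remains true when both exponents are multiplied by $\theta_j$. Successive conditioning and (F2) now give (a).

In case (b), $\theta_j\ge m/(m+1)$, so the number of groups is $m\delta(1+o(1))/(NL)$. By \eqref{transport}, some pair $(\nu^i,I_{y_0}(\nu^i))$ is within $C\eta$ of $(\nu,I_{\hat y(t)}(\nu))$. Require the event in \eqref{blocklow} for this $i$ in every group, and multiply the bounds.
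\end{proof}

\begin{theorem}\label{LDP}
Assume (A1)--(A3) and fix $T>0$.

(a) Let $F\subset\X_T$ be closed and $\alpha<\inf_FS_T$. There is a $\kappa>0$ such that for large $m$ and all $t\ge\sigma_m$,
$$\PP(\dist(X_t,F)\le\kappa\mid\HH_t)\le e^{-m\alpha}.$$

(b) Let $S_T(\gamma,\mu)<\alpha$ and let $O$ be a neighbourhood of $(\gamma,\mu)$. There is a $\kappa>0$ such that the following holds for large $m$, whenever $[t,t+T]$ lies in epoch $m$. On $\{|\hat y(t)-\gamma(0)|<\kappa\}$, the event $\{X_t\in O\}$ contains an $\HH_{t+T}$-measurable event whose probability given $\HH_t$ is at least $e^{-m\alpha}$.
\end{theorem}

\begin{proof}
(a) Let $f$ be as in Lemma \ref{dual}. Apply Lemma \ref{short}(a) successively on a fine equal partition of $[0,T]$ that contains the jumps of $f$. By (P3), each factor is measurable at the end of its interval, up to a bounded factor. We obtain $\E[e^{mR_f(X_t)}\mid\HH_t]\le e^{m\eta}$ for any $\eta>0$ and large $m$.

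Take $\alpha<\alpha'<\inf_FS_T$. Finitely many open sets $\{R_f>\alpha'\}$ cover the compact set $F\cap\CC_T$. They also cover all points close enough to both $F$ and $\CC_T$. Now use Lemma \ref{track}(b) and Markov's inequality.

(b) Let $\eta>0$, and take $\delta\le\eta$ as in Lemma \ref{short}, with $T/\delta$ an integer. Put $y_j:=\hat y(t+j\delta)$, $e_j:=|y_j-\gamma(j\delta)|$ and $\beta_j:=C(e_j+\delta)$. Consider the pairs $(\nu,\iota)\in\PA(\bar U)\times\R$ for which some $\nu'\in J_{y_j}$ has $\|\nu'-\nu\|\le\beta_j$ and $I_{y_j}(\nu')\le\iota+\beta_j$. By (F1) they form a closed convex set. By \eqref{transport} this set contains $(\mu_u,I_{\gamma(u)}(\mu_u))$ for a.e.\ $u\in[j\delta,(j+1)\delta]$, and hence it contains their average. So there is a $\nu_j\in J_{y_j}$ with
$$\Big\|\nu_j-\frac1\delta\int_{j\delta}^{(j+1)\delta}\!\mu_u\,du\Big\|\le\beta_j,\qquad I_{y_j}(\nu_j)\le\frac1\delta\int_{j\delta}^{(j+1)\delta}\!I_{\gamma(u)}(\mu_u)\,du+\beta_j.$$
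At stage $j$ require the event of Lemma \ref{short}(b) for $\nu_j$. While these events occur, \eqref{slow} gives
$$e_{j+1}\le e_j+C\delta(e_j+\eta)+o(1).$$
Hence all $e_j$ are at most $C_T(\kappa+\eta)$, with $C_T$ independent of $\delta$. After increasing $C_T$, the intersection of the events has conditional probability at least $\exp(-m[S_T(\gamma,\mu)+C_T(\kappa+\eta)])$, and on it $X_t$ is within $C_T(\kappa+\eta)$ of $(\gamma,\mu)$. Take $\kappa$ and $\eta$ small.
\end{proof}

\section{Asymptotics for the slow time scale}

Let $V(y,y')\in[0,\infty]$ be the infimum of the action over paths of any duration from $y$ to $y'$. It satisfies the triangle inequality. Write $K_i^\rho$ for the closed $\rho$-neighbourhood of $K_i$.

\begin{lemma}\label{qp}
(a) Given $\eta>0$, for every small $\rho$ any two points of $K_i^\rho$ are joined by a path of action less than $\eta$, whose duration has a bound depending only on $\rho$.

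(b) Given $\rho,\Delta,\alpha>0$, there is an integer $q$ such that every path with $\dist(\gamma(j\Delta),K)\ge\rho$ for $1\le j\le q$ has action at least $\alpha$.

(c) The quantities $V(K_i,y)$ and $V_{ij}:=V(K_i,K_j)$ do not depend on the points chosen in $K_i$ and $K_j$. The function $V(K_i,\cdot)$ is lower semicontinuous.
\end{lemma}

\begin{proof}
(a) Let $y\in K$. By (F1) and (A4), the gradient of $p\mapsto P_y(\langle p,\bar g(\cdot,y)\rangle)$ takes values in $H(y)$, equals $G(y)$ at $0$, and is a local diffeomorphism there. So $G(y)\in\operatorname{int}H(y)$. By (F2), convexity and compactness, $H(y)$ contains a ball of fixed radius about $G(y)$ for all $y$ near $K$. Taking convex combinations with $\nu^*_y$, we see that for small $v$ the velocity $G(y)+v$ is produced by a measure with $I_y\le C|v|$. A measurable selection theorem lets us choose these measures along a curve.

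Take an orbit in $K_i$ whose $\omega$-limit set is $K_i$. Choose two bounded time intervals, more than two units apart, on each of which it is $\rho$-dense in $K_i$. Given $y,y'\in K_i^\rho$, some segment of the orbit starts in the first interval within $2\rho$ of $y$ and ends in the second within $2\rho$ of $y'$. Move its endpoints to $y,y'$ by affine corrections on its first and last unit of time. The resulting action is $O(\rho)$.

(b) By (A4) and compactness, there is a $q_0$ such that every solution of the averaged ODE is at distance less than $\rho$ from $K$ at one of the times $\Delta,\dots,q_0\Delta$. The paths on $[0,q_0\Delta]$ without this property form a compact set, on which the action has a positive lower bound. Take for $q$ a large multiple of $q_0$.

(c) The first claim follows from (a). Let paths with actions at most $\alpha$ lead from $K_i$ to points $y_n\to y$. Take $\eta,\rho$ as in (a), and split each path at its last time in $\bigcup_jK_j^\rho$. Along a subsequence this happens in one fixed $K_j^\rho$. The first parts cost at least $V_{ij}-\eta$. The second parts have bounded duration by (b). By Lemma \ref{dual} they have a limit point that leads from $K_j^\rho$ to $y$ with action at most $\alpha-V_{ij}+\eta$. Thus $V(K_i,y)\le\alpha+2\eta$.
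\end{proof}

Let $A\subset\{1,\dots,l\}$ be nonempty, with $V_{ij}<\infty$ for all $i,j\in A$. For $i\in A$, minimize the sum of the costs $V_{jk}$ over the spanning trees of $A$ directed towards $i$. Subtract the smallest of these minima, and call the result $w_i^A$. By the Markov chain tree formula (chapter 6, Lemma 3.1 of \cite{FW}), the chain on $A$ with rates $e^{-mV_{ij}}$ has stationary probabilities $e^{-m(w_i^A+o(1))}$. Its fluxes across any cut balance. So for $\emptyset\ne B\subsetneq A$,
\begin{equation}\label{balance}
\min_{i\in B,\ j\in A\setminus B}(w_i^A+V_{ij})=\min_{i\in A\setminus B,\ j\in B}(w_i^A+V_{ij}).
\end{equation}
Call the common value the \emph{height} of the cut $B$. These equations and $\min_iw^A_i=0$ determine $w^A$. For if $w'$ is a second solution and $w'-w^A$ is not constant, the two equations for the set $B$ on which $w'-w^A$ is maximal contradict each other.

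We call $A$ a \emph{$c$-well} if all its cuts have height less than $c$, while $w_i^A+V_{ij}>c$ for all $i\in A$, $j\notin A$. We call $c$ \emph{critical} if it is one of the finitely many finite numbers $w_i^A+V_{ij}$, with $A$ as above, $i\in A$ and $1\le j\le l$. Define
$$W_A(y):=\min_{i\in A}[w_i^A+V(K_i,y)],\qquad\EE_A(\gamma,\mu):=W_A(\gamma(0))+S_T(\gamma,\mu).$$
Both functions are lower semicontinuous. For $j\in A$, \eqref{balance} with $B=\{j\}$ shows that $W_A=w_j^A$ on $K_j$. If $A$ is a $c$-well and $j\notin A$, then $W_A>c$ on $K_j$.

The slow iterate is not a Markov process, so we count its transitions pathwise. For a word $(\omega_0,\dots,\omega_N)$ in the letters $1,\dots,l$, let $N_{ij}$ be the number of transitions from $i$ to $j$, and let $N_i:=\sum_jN_{ij}$. Put $\tilde V_{ij}:=\min(V_{ij},c+1)$. Call the word \emph{$(m,\eta)$-regular} if $N\le e^{m(c+\eta)}$ and each of its initial segments satisfies
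\begin{equation}\label{regular}
N_ie^{-m(\tilde V_{ij}+\eta)}-1\le N_{ij}\le N_ie^{-m(\tilde V_{ij}-\eta)}\quad\text{for all }i,j.
\end{equation}
Call it \emph{long} if also $N\ge e^{m(c-\eta)}$.

\begin{lemma}\label{words}
Let $c\in(0,\infty)$ be noncritical and let $\theta>0$. For all sufficiently small $\eta$ and large $m$, every $(m,\eta)$-regular word has these properties.

(a) If it starts in a $c$-well $A$, then it stays in $A$, and $N_i\le e^{m(c-w_i^A+\theta)}$ for $i\in A$.

(b) If it starts in a $c$-well $A$ and is long, then $N_i\ge e^{m(c-w_i^A-\theta)}$ for $i\in A$.

(c) If it is long, then it ends in a $c$-well.
\end{lemma}

\begin{proof}
Suppose there is a sequence of counterexamples with $m\to\infty$ and $\eta\to0$. In cases (a) and (b) we may assume that $A$ is fixed. In case (a), truncate each word just after its first letter outside $A$, if there is one. Along a subsequence, $u_i:=\lim\frac1m\log N_i\in\{-\infty\}\cup[0,c]$ exists for all $i$. Put $f_{ij}:=u_i-V_{ij}$.

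By \eqref{regular}, $N_{ij}=e^{m(f_{ij}+o(1))}$ if $f_{ij}>0$, $N_{ij}\le e^{o(m)}$ if $f_{ij}=0$, and eventually $N_{ij}=0$ if $f_{ij}<0$. The numbers of exits from and entries to any set $B$ of letters differ by at most one. Therefore
\begin{equation}\label{flux}
\max_{i\in B,\ j\notin B}f_{ij}^+=\max_{i\notin B,\ j\in B}f_{ij}^+.
\end{equation}

(a) Here $u_i=-\infty$ for $i\notin A$. The set $B:=\{i\in A:u_i>c-w_i^A\}$ is not all of $A$, because $\min w^A=0$. Suppose it is nonempty, with height $\beta<c$. Then the left side of \eqref{flux} exceeds $c-\beta$, while the right side is at most $c-\beta$. So $B$ is empty. It follows that $f_{ij}<0$ for $i\in A$, $j\notin A$. Thus eventually the words do not leave $A$ and satisfy the stated bound, a contradiction.

(b) By (a), the words stay in $A$ and $u_i\le c-w_i^A$. The set $B:=\{i\in A:u_i<c-w_i^A\}$ is not all of $A$, because $\max u=c$. If it is nonempty, with height $\beta$, the left side of \eqref{flux} is less than $c-\beta$ and the right side equals $c-\beta$. So $u_i=c-w_i^A$ on $A$, a contradiction.

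(c) Choose $i_0$ with $u_{i_0}=c$. Call an edge $(i,j)$ positive if $f_{ij}>0$, and let $A$ be the set of letters reachable from $i_0$ along positive edges. By \eqref{flux}, a set that no positive edge leaves is entered by none. Applied to the set reachable from any $j\in A$, this shows that $A$ is strongly connected by positive edges. In particular $u$ is finite on $A$, and so are the costs $V_{ij}$ within $A$.

No positive edge enters or leaves $A$. Hence for $\emptyset\ne B\subsetneq A$ both sides of \eqref{flux} are positive and are attained within $A$. So $c-u$ solves \eqref{balance}, and must equal $w^A$. All cuts of $A$ then have height less than $c$. For $i\in A$ and $j\notin A$ we have $w_i^A+V_{ij}\ge c$, and the inequality is strict because $c$ is noncritical. Thus $A$ is a $c$-well, and eventually the words visit $A$ and never leave it. This is again a contradiction.
\end{proof}

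For a Borel set $E\subset\X_T$, let $\Theta_E(t)$ be the Lebesgue measure of $\{u\le t:X_u\in E\}$. We can now state the main result.

\begin{theorem}\label{main}
Assume (A1)--(A4), let the constant $c$ of \eqref{c} be finite, positive and noncritical, and fix $T>0$. Almost surely on $\Omega_0$ there is a $c$-well $A$, not depending on $T$, for which (i) and (ii) below hold.
\begin{enumerate}
\item[(i)] Every limit point of $X_t$ as $t\to\infty$ satisfies $\EE_A\le c$, and every path with $\EE_A<c$ is a limit point. If $c$ avoids a countable set that depends only on $\bar h,\bar g,D$ and $T$, the set of limit points is exactly $\{\EE_A\le c\}$.
\item[(ii)] Suppose that $\epsilon(n)\log t(n)\to c$. Then for every closed $F\subset\X_T$, and every open $O\subset\X_T$ with $\inf_O\EE_A<c$,
$$\limsup_{t\to\infty}\frac{\log\Theta_F(t)}{\log t}\le\Big(1-\frac{\inf_F\EE_A}{c}\Big)^+,\qquad\liminf_{t\to\infty}\frac{\log\Theta_O(t)}{\log t}\ge1-\frac{\inf_O\EE_A}{c}.$$
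\end{enumerate}
If the initial density is positive a.e., then $\Omega_0$ has positive probability and every $c$-well occurs as $A$ with positive probability.
\end{theorem}

\begin{proof}
We work on a disc, as in section 3. Fix a small $\theta>0$, and then $\eta\le\theta$ as in Lemma \ref{words}. Take $\rho\le\theta$ so small that the sets $K_i^\rho$ are disjoint subsets of $Y$ and Lemma \ref{qp}(a) holds with $\eta/8$.

\medskip\noindent\emph{Step 1: coding the orbit by words.}
There is a $\Delta\ge1$ such that, whenever $V_{ij}<\infty$, every point of $K_i^\rho$ is joined to $K_j$ by a path of duration exactly $\Delta$ and action less than $V_{ij}+\eta/4$. To see this, go to a fixed point of $K_i$ by Lemma \ref{qp}(a), follow a fixed nearly optimal path to $K_j$, and wait in $K_j$ at no cost. Take $q$ from Lemma \ref{qp}(b) with $\alpha=c+3$.

Call the multiples of $\Delta$ \emph{sampling times}. A sampling time $t$ is a \emph{visit to $i$} if $\hat y(t)\in K_i^\rho$. For large $m$, Theorem \ref{LDP} gives the following bounds, conditionally on $\HH_t$, at each sampling time $t$ of epoch $m$.
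\begin{enumerate}
\item With probability at least $1-e^{-m(c+2)}$, one of the next $q$ sampling times is a visit.
\item If $t$ is a visit to $i$, the probability that one of the next $q$ sampling times is a visit to $j$ is at most $e^{-m(\tilde V_{ij}-\eta/2)}$. This is because every path from $K_i^\rho$ to $K_j^\rho$ costs at least $V_{ij}-\eta/4$.
\item If $t$ is a visit to $i$ and $t+\Delta$ is in the same epoch, then $t+\Delta$ is a visit to $j$ with probability at least $e^{-m(V_{ij}+\eta/2)}$. Here we cover $K_i^\rho$ by finitely many of the balls of radius $\kappa$ in Theorem \ref{LDP}(b).
\end{enumerate}
The \emph{word of epoch $m$} lists the letters of its visits, followed by the letter of the next visit. An epoch without visits has no word. Each word thus starts with the last letter of the preceding one. Call the epoch \emph{good} if each of its sampling times is followed by a visit within $q$ steps, and its word, if any, is $(m,\eta)$-regular. We claim that for large $m$,
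\begin{equation}\label{good}
\PP(\text{epoch $m$ is not good})\le e^{-m\eta/3}.
\end{equation}

By \eqref{epochs}, the epoch has at most $e^{m(c+\eta)}$ sampling times. So by item 1, a longer gap has probability at most $e^{-m}$.

By item 2 and Markov's inequality, with probability at least $1-2e^{-m\eta/2}$ at most $2^ke^{-m(\tilde V_{ij}-\eta)}$ of the first $2^{k+1}$ visits to $i$ in the epoch are followed by a visit to $j$ within $q$ steps. Only $O(m)$ values of $k$ matter. This gives the upper bound in \eqref{regular} for all initial segments.

The lower bound in \eqref{regular} is trivial unless $N_i>e^{m(\tilde V_{ij}+\eta)}$, which forces $\tilde V_{ij}=V_{ij}$. The successive visits to $i$ are stopping times, and the outcome of the trial in item 3 is known at the next sampling time. The number of successes in the first $n-1$ trials therefore dominates a binomial variable. (If the trials run out, continue with independent ones.) For $n>e^{m(V_{ij}+\eta)}$, its mean $(n-1)e^{-m(V_{ij}+\eta/2)}$ is at least $e^{m\eta/2}/2$. By Chernoff's bound it falls below half its mean with probability at most $\exp(-e^{m\eta/2}/16)$. Summing over the possible values $n$ of $N_i$ completes the proof of \eqref{good}.

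By the Borel--Cantelli lemma, a.s.\ all late epochs are good. An initial part of a late good epoch, of length at least $e^{m(c-\eta/2)}$, gives a long word. By \eqref{epochs} there are infinitely many long words. Lemma \ref{words}(c) and (a) now show that all late words lie in one $c$-well $A$. They satisfy the bounds of Lemma \ref{words}(a), and their long initial segments satisfy those of Lemma \ref{words}(b). As there are finitely many wells, we may treat $A$ as fixed in the estimates below.

\medskip\noindent\emph{Step 2: upper bounds.}
Let $F$ be closed, and let $\alpha\le\inf_F\EE_A$ be finite. Consider the paths of duration $q\Delta+T$ that start in $K_i^\rho$, where $i\in A$, and have some segment of duration $T$ in $F$. They form a closed set. By the definition of $\EE_A$, their action is at least $\alpha-w_i^A-\eta/8$. So after a visit to $i$ at a time $t$ in epoch $m$, the conditional probability that $X_u\in F$ for some $u\in[t,t+q\Delta]$ is at most $e^{-m(\alpha-w_i^A-\eta)}$.

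Among the first $e^{m(c-w_i^A+\theta)}$ visits to $i$ in the epoch, the expected number for which this happens is at most $e^{m(c-\alpha+2\theta)}$. By Markov's inequality and the Borel--Cantelli lemma, the actual number is a.s.\ at most $e^{m(c-\alpha+3\theta)}$ for large $m$. By Step 1 there are no further visits, and every late time is within $q\Delta$ after a visit. We conclude that, a.s.,
\begin{align}
&X_t\notin F\ \text{ for all large $t$,\quad if }\alpha>c+3\theta,\label{never}\\
&\Theta_F(t)\le e^{m((c-\alpha)^++4\theta)}\ \text{ for $t$ in epoch $m$ and $m$ large.}\label{up}
\end{align}

This also shows that $A$ does not depend on the parameters once $\theta$ is small. Indeed, by Lemma \ref{qp}(a) there is a $\rho_0>0$ such that $\inf_{K_j^{\rho_0}}W_A>c$ for all $c$-wells $A$ and all $j\notin A$. Also $w^A_j<c$ for $j\in A$, by the condition on cuts. So for small $\theta$, \eqref{never} and Lemma \ref{words}(b) identify $A$ as the set of $j$ such that $\bar y(t)\in K_j^{\rho_0}$ at arbitrarily large times.

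\medskip\noindent\emph{Step 3: lower bounds.}
Let $O$ be open, and let $\xi=(\gamma,\mu)\in O$ satisfy $\EE_A(\xi)<\alpha<c-4\theta$. By Lemma \ref{track}(b) there are a smaller neighbourhood $O'$ of $\xi$ and a $\delta\in(0,T)$ such that, for large $u$, $X_u\in O'$ implies $X_v\in O$ for all $v\in[u,u+\delta]$.

Let $i$ attain the minimum defining $W_A(\gamma(0))$. From each point of $K_i^\rho$ there is a path that goes to $K_i$, then to $\gamma(0)$, and then follows $\xi$, with action less than $\alpha-w_i^A+\eta/8$. These paths have bounded duration, and we prolong them at no cost to a common duration $q'\Delta$ with $q'$ an integer.

Start a trial at every $q'$-th visit to $i$ in epoch $m$, as long as its time window, of length $q'\Delta$, lies in the epoch. The windows do not overlap. By Theorem \ref{LDP}(b), each trial succeeds with conditional probability at least $e^{-m(\alpha-w_i^A+\eta)}$, where success is measurable at the end of the window and implies that a segment within the window lies in $O'$. By Lemma \ref{words}(b), an initial part of the epoch that gives a long word contains at least $\lfloor e^{m(c-w_i^A-\theta)}/q'\rfloor-2$ complete trials. By Chernoff's bound and the Borel--Cantelli lemma, a.s.\ for large $m$ at least $e^{m(c-\alpha-3\theta)}$ of these succeed. Hence, a.s.\ for large $m$,
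\begin{equation}\label{low}
\Theta_O(t)-\Theta_O(\sigma_m)\ge e^{m(c-\alpha-4\theta)}\quad\text{whenever }\ \sigma_m+e^{m(c-\eta/2)}\le t\le\sigma_{m+1}.
\end{equation}

\medskip\noindent\emph{Step 4: proof of (i) and (ii).}
Apply Steps 2 and 3 to a countable base of open balls and to their closures, with rational $\alpha$ and a sequence $\theta\to0$. A point with $\EE_A>c$ lies in a basic ball on whose closure $\inf\EE_A>c$. By \eqref{never} it is not a limit point. By \eqref{low} and \eqref{epochs}, every point with $\EE_A<c$ is a limit point.

The set of limit points is closed. The set $\{\EE_A\le c\}$ is the closure of $\{\EE_A<c\}$ unless $c$ is a local minimum value of $\EE_A$. Each such value is the infimum of $\EE_A$ over a basic ball, so there are only countably many. This proves (i).

Now let $\epsilon(n)\log t(n)\to c$. The epoch $m$ containing $t$ then satisfies $m\sim c^{-1}\log t$. Given a closed $F$ and a rational $\alpha<\inf_F\EE_A$, cover $F\cap\CC_T$ by finitely many basic balls on whose closures $\EE_A\ge\alpha$. For large $u$, $X_u\in F$ implies that $X_u$ is in one of them. So \eqref{up} gives the first inequality in (ii).

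Among the epochs $m'\le m$, intersected with $[0,t]$, the longest has length at least $t/(m+1)=e^{m(c-o(1))}$. By \eqref{epochs} its index satisfies $m'\sim m$. Applying \eqref{low} to this epoch gives the second inequality.

\medskip\noindent\emph{Step 5: every well occurs.}
Fix a $c$-well $A$, a letter $i\in A$ and a small $\theta$. Take a small box around a point $(x,y)\in\Lambda$ with $y\in K_i$, foliated by parallel discs tangent to the cones, on which $y$ is within $\rho/2$ of $K_i$. Fix a large integer $j$. For a late sampling time $t$, start these discs at $k_0:=k(t)-j$. By Lemma \ref{track}(c) their orbits stay in $D$ and near $\Lambda$. Each disc has an atom of $\HH_t$ far from its boundary, and $t$ is a visit to $i$, because $y$ moves by $o(1)$ in $j$ blocks.

Run Step 1 on this atom from time $t$ onwards. By \eqref{good}, if $t$ is late enough, then all epochs from $t$ on are good with probability at least $1/2$. On this event all words lie in $A$, by Lemma \ref{words}(a), and the well of the orbit is $A$. By Fubini's theorem this happens on a subset of the box of positive volume. If the initial density is positive a.e., the iterate at step $n_{k_0}$ falls in that subset with positive probability.
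\end{proof}

\begin{remark}
Suppose that $W_A(y)<c$ and $\nu\in J_y$. Starting from $y$, use the continuation of $\nu$ described after (F2) for a short time, and the SRB measures afterwards. This path has $\EE_A<c$, so it is a limit point. Thus over $\{W_A<c\}$ no smaller family of measures with a closed graph can replace $J_y$. In this regime the selection principle is a bound on the time integral of the entropy defect.
\end{remark}

\begin{corollary}\label{FWsel}
Under the hypotheses of Theorem \ref{main}, a.s.\ on $\Omega_0$ the limit set of $\{y(n)\}$ contains $\{W_A<c\}$ and is contained in $\{W_A\le c\}$. If $\epsilon(n)\log t(n)\to c$, then every limit point of
$$\frac1t\int_0^t\delta_{\bar y(u)}\,du$$
is carried by the union of the sets $K_i$ with $i\in A$ and $w_i^A=0$. If all $V_{ij}$ are finite and $c$ exceeds all critical values, then $A=\{1,\dots,l\}$, so that $W_A$ is the global Freidlin--Wentzell quasi-potential.
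\end{corollary}

\begin{proof}
Every $y\in Y$ is the starting point of a path of zero action, so the first claim follows from Theorem \ref{main}(i). By (ii), a closed set of pairs on which $\EE_A$ does not vanish is occupied for a vanishing fraction of the time. Hence every limit of the occupation measures is carried by $\{W_A=0\}$, and is invariant under the time $T$ map of the averaged ODE. By Poincar\'e recurrence and (A4), it is also carried by $K$. For the last claim, a proper subset $A$ has some $w_i^A+V_{ij}<c$ with $j\notin A$, and so is not a $c$-well.
\end{proof}

We end with gradient descent. Let $\bar h$ be independent of $y$, with an attractor and a trapping set $U$ as in (A3). Let $\psi:\R^d\to\R^s$ be smooth, with bounded derivatives, SRB mean zero and asymptotic covariance equal to the identity. Such a $\psi$ exists by (F1): prescribe affinely independent values on $s+1$ periodic orbits, and then apply an affine map.

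\begin{corollary}\label{opt}
Let $f\in C^3(\R^s)$ have bounded second and third derivatives, finitely many critical points and a unique global minimizer $y^*$, and let $\langle y,\nabla f(y)\rangle/|y|\to\infty$ as $|y|\to\infty$. With $\bar h$ and $\psi$ as above, let
$$\bar g(x,y)=-\lambda\nabla f(y)+\psi(x).$$
Assume (A1), (A2) and $\epsilon(n)\log t(n)\to c\in(0,\infty)$. If $\lambda>0$ is small enough, depending on $f,\bar h,\psi$ and $c$, then
$$\frac1t\int_0^t\delta_{\bar y(u)}\,du\to\delta_{y^*}$$
a.s.\ on the event that $\{y(n)\}$ is bounded and $x(n)\in\bar U$ for all large $n$.
\end{corollary}

\begin{proof}
(A3) and (A4) hold for every sufficiently large ball $Y$, with $G=-\lambda\nabla f$ and with the critical points $y_i$ as the sets $K_i$. Put $Q(p):=P(\langle p,\psi\rangle)=|p|^2/2+O(|p|^3)$. By (F1), for small $v$ the least value of $I(\nu)$ subject to $\nu(\psi)=v$ is the conjugate $Q^*(v)=|v|^2/2+O(|v|^3)$. Let $d_{ij}=d_{ji}$ be the infimum of $\int|\nabla f(\gamma)||\dot\gamma|\,du$ over curves from $y_i$ to $y_j$. We claim that as $\lambda\to0$, uniformly in large $Y$,
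\begin{equation}\label{gauss}
V_{ij}/\lambda\to V^0_{ij}:=f(y_j)-f(y_i)+d_{ij}.
\end{equation}

For the upper bound, traverse a nearly optimal polygonal curve at speed $\lambda(|\nabla f|+\eta)$. With $e:=\dot\gamma/|\dot\gamma|$, the cost per unit length is
$$\frac{Q^*(\dot\gamma+\lambda\nabla f)}{|\dot\gamma|}\le(1+O(\lambda))\,\lambda\,(|\nabla f|+\langle\nabla f,e\rangle+\eta).$$

For the lower bound, fix a large ball $B_0$. At times when a path is in $B_0$ and $\dot\gamma\ne0$, put $p:=(1-\eta)\lambda(\nabla f+|\nabla f|e)$. Then $|p|^2=2(1-\eta)\lambda\langle p,\nabla f\rangle$, so $Q(p)\le\lambda\langle p,\nabla f\rangle$ for small $\lambda$. Hence
$$I(\mu_u)\ge\langle p,\dot\gamma+\lambda\nabla f\rangle-Q(p)\ge(1-\eta)\lambda\,(\langle\nabla f,\dot\gamma\rangle+|\nabla f||\dot\gamma|).$$
A path from $y_i$ to $y_j$ within $B_0$ therefore costs at least $(1-\eta)\lambda V^0_{ij}$. One that leaves $B_0$ costs at least $2(1-\eta)\lambda(\min_{\partial B_0}f-f(y_i))$, which is larger if $B_0$ is large. This proves \eqref{gauss}.

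Since $2f(y_i)+V^0_{ij}$ is symmetric in $i,j$, the solution of \eqref{balance} for the costs $V^0$ on $\{1,\dots,l\}$ is $2(f(y_i)-f(y^*))$. The tree formula is continuous and homogeneous in the costs. So for small $\lambda$, $w^{\{1,\dots,l\}}$ vanishes only at $y^*$. All critical values are $O(\lambda)$, and hence less than $c$. Apply Corollary \ref{FWsel} to a sequence of balls $Y$ that exhausts $\R^s$.
\end{proof}

\begin{remark}
If $\psi$ is removed and the initial density is positive, every strict local minimum of $f$ is the limit of $y(n)$ with positive probability, by the trapping argument of Lemma \ref{track}(c). The global selection is thus due to the fast iterate.
\end{remark}

\section{Extensions and future directions}

Our noise model is narrower than that of \cite{BorkarGen}. The proof conditions on the entire noise sequence. It allows state dependent errors through $h(\cdot,\cdot,Z(n))$ and $g(\cdot,\cdot,Z(n))$, as in the sampling of mini-batches. It does not allow a transition kernel or a martingale term that reacts to the iterates. Uniform hyperbolicity is also a strong restriction. Without it, neither the Lipschitz dependence \eqref{transport} nor the uniform estimates on unstable discs need hold.

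Theorem \ref{main} does not cover all step sizes. For $c=0$, which includes pairs of power laws, Theorem \ref{LDP}(a) and the Borel--Cantelli lemma show that all limit paths have zero action. At a critical value of $c$, one expects the answer to depend on prefactors that large deviation bounds do not see. The case $c=\infty$ is not treated here.

Finally, the concentration proved here is that of time averages. Convergence in probability of $y(n)$ itself to the minimizers of $W_A$, as in \cite{Hajek} and \cite{Gelfand}, remains open. It would also be of interest to add a third, slower iterate. That iterate should see the middle one concentrated on the minimizers of its quasi-potential, which would give a selection among the attractors of a faster scale, as envisaged in \cite{BorkarGen}.

\end{document}
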